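# Quadratic Neumann Problems and Stochastic Riccati Equations under Additive Factor Noise: Polynomial Complexity on Convex Domains and Its Failure without Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of solving semilinear parabolic Neumann problems with quadratic gradient growth. They include the extended stochastic Riccati equations of mean–variance portfolio selection with reflected factors and a convex cone constraint. The diffusion matrix is constant and may be degenerate. The Hamiltonian has a locally Lipschitz gradient and need not be convex or concave. The structural bounds are Euclidean and independent of the dimension $n$.

Given values and first derivatives of the data and of the projection onto the domain, we construct a randomized algorithm for every convex domain, smooth or not. It attains root mean square error $\varepsilon$ from $O(\varepsilon^{-12})$ simulated path segments, a number independent of the dimension and the domain. Its total cost is polynomial in $n$, $1/\varepsilon$, the size of the drift, and the inverse radius and distance of an interior ball. The method is a multilevel Newton iteration for a discrete adjoint equation.

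Convexity of the domain cannot be dropped. With degenerate noise, there are domains of uniformly bounded curvature on which every randomized algorithm needs exponentially many evaluations to compute the Riccati solution to a fixed accuracy.

## 1. Introduction

Zhou and Li [26] solved the continuous-time mean–variance problem by embedding it in a stochastic linear–quadratic problem. For random coefficients and portfolios restricted to a cone, Hu and Zhou [9] expressed the solution through two extended stochastic Riccati equations (ESREs).

Huang, Shao, and Zhang [11] recently let the coefficients depend on a factor process reflected in a domain. They identified the logarithm of each Riccati solution with the unique viscosity solution of a Neumann problem with quadratic gradient growth. They also tested a deep solver for the associated backward stochastic differential equation (BSDE) on 25 reflected Ornstein–Uhlenbeck factors in a ball. Error estimates and more general high-dimensional Neumann problems were left for future work. Huang, Shao, Wang, and Zhang [10] gave a geometrically convergent iteration for ESREs, each step of which is again a quadratic BSDE. We ask whether any method can solve these equations at a cost polynomial in the number of factors and in the inverse accuracy.

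Much is known on the whole space. The multilevel Picard method of E, Hutzenthaler, Jentzen, and Kruse [6] has polynomial cost for Lipschitz nonlinearities that do not involve the gradient, as shown by Hutzenthaler et al. [13]. Hutzenthaler, Jentzen, and Kruse [12] and Neufeld, Nguyen, and Wu [18] allowed gradient dependence under coordinatewise Lipschitz conditions, which the Riccati Hamiltonians do not satisfy uniformly in the dimension. The closest result is due to Beretti, Do, Fernández-Hernández, Jentzen, and Kuckuck [2]. They solve semilinear heat equations on $\mathbb R^n$ at cost $O(n^2\varepsilon^{-7})$ when the nonlinearity has a locally Lipschitz gradient in the Euclidean norm. Their method uses an equation for the pair $(u,\nabla u)$ and estimates directional derivatives of this pair by the Gaussian weights of the heat kernel.

Less is known under reflection. Boussange et al. [4] proposed and tested multilevel Picard schemes for Neumann problems, without a complexity bound. Zhong [25] studied multilevel Picard estimators for drift control of reflected processes. That work provides exact simulation for independent reflected Brownian motions and leaves open whether polynomially many time steps suffice in general.

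A reflecting boundary obstructs the whole-space arguments. The derivative of the reflected flow depends discontinuously on the entire path, and the Hessian of a Neumann solution can be unbounded at a corner of a convex domain. Girsanov weights avoid the Hessian, but they require the unknown gradient at every time step. Nesting them in a Picard iteration multiplies the cost by the number of time steps at every level.

We obtain three results.

First, Theorem 2 gives polynomial complexity for quadratic Neumann problems on arbitrary convex domains. It assumes a constant, possibly degenerate diffusion matrix, a Hamiltonian with locally Lipschitz gradient, dimension-free Euclidean bounds, and first-order access to the data. The proof rests on two estimates. The gradient can be predicted over a block of time steps by transporting it forward with the derivative flow, with an error independent of the dimension and the geometry (Lemma 2). After linearization, the Girsanov weight needs the gradient only to accuracy $\sqrt\varepsilon$ (Proposition 5). Together they make the number of recursive calls dimension-free and polynomial in $1/\varepsilon$.

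Second, Corollary 1 applies this to the ESREs for every closed convex cone and any number of assets. This covers the class of factor models for which the solver of [11] was designed.

Third, Theorem 3 shows that, when degenerate noise is allowed, the smoothness assumption on the domain in [11] cannot replace convexity. Negative principal curvature of size $\kappa$ can force $e^{\kappa n/40}/3$ evaluations.

Several ingredients are borrowed. Multilevel telescoping comes from [6, 8], and our adjoint equation is a discrete, reflected counterpart of the equation for $(u,\nabla u)$ in [2]. The Newton step is motivated by the view of policy iteration in Puterman and Brumelle [20] and by precision doubling as in Brent [5]. Its analysis uses a vector-valued form of the performance difference identity of Kakade and Langford [14].

Section 2 gives the setting. Section 3 derives the discrete adjoint equation and its estimates, and Section 4 constructs and analyzes the algorithm. Section 5 proves the lower bound, and Section 6 discusses limitations. Two estimates obtained by standard methods are proved in Appendices A and B.

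## 2. Problem Formulation

Let $W$ be an $n$-dimensional Brownian motion. We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $^*$ for transposition. For a random vector $\xi$, put $\|\xi\|_2^2=\mathbb E|\xi|^2$ and $\operatorname{Var}\xi=\mathbb E|\xi-\mathbb E\xi|^2$.

Fix $T>0$ and $L\ge1$. **Constants denoted by $C$ depend only on $L$ and $T$.** A size parameter $S\ge n$ collects the quantities that may grow with the dimension, and dependence on $S$ is always displayed.

**Assumption 1 (Domain and factors).** The set $\mathcal D\subset\mathbb R^n$ is open and convex, and contains a ball of radius $1/S$ with center $v_*$. The initial state $v_0\in\overline{\mathcal D}$ satisfies $|v_0-v_*|\le S$. The matrix $G\in\mathbb R^{n\times n}$ is constant, with $|G|\le L$. The drift $F:\overline{\mathcal D}\to\mathbb R^n$ is $S$-Lipschitz, $|F(v_*)|\le S$, and
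$$\langle F(v)-F(v'),v-v'\rangle\le L|v-v'|^2 .$$

The domain may be unbounded, and strong mean reversion is allowed. By Tanaka [23], there is a unique continuous adapted pair $(V,\mathcal K)$, with $V$ in $\overline{\mathcal D}$, $V_0=v_0$, and $\mathcal K$ of finite variation starting at zero, such that
$$dV_t=F(V_t)\,dt+G\,dW_t+d\mathcal K_t,\qquad \langle v-V_t,d\mathcal K_t\rangle\ge0\quad\text{for all }v\in\overline{\mathcal D}. \tag{2.1}$$
We consider the BSDE
$$Y_t=g(V_T)+\int_t^T\mathcal H(s,V_s,Y_s,Z_s)\,ds-\int_t^T\langle Z_s,dW_s\rangle . \tag{2.2}$$

**Assumption 2 (Generator).** The function $g$ is $L$-Lipschitz and $|g|\le L$. The generator $\mathcal H(t,v,y,z)$ is $C^1$ in $(y,z)$, and
$$|\mathcal H(t,v,0,0)|+|\partial_y\mathcal H|\le L,\qquad |\nabla_z\mathcal H|\le L(1+|z|),$$
$$|\mathcal H(t,v,y,z)-\mathcal H(t',v',y,z)|\le L(1+|y|+|z|^2)(|t-t'|+|v-v'|).$$
For all $t$ and $R>0$, the gradient $\nabla_{(y,z)}\mathcal H$ is $L(1+R)$-Lipschitz in $(v,y,z)$ on $\{|y|+|z|\le R\}$.

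By Proposition 1 below, (2.2) has a unique solution with $Y$ bounded. Let $u(t,v)$ be the value of $Y_t$ when $V$ starts from $v$ at time $t$. We take this as the definition of the solution of
$$\begin{cases}\partial_tu+\frac12\operatorname{Tr}(GG^*D^2u)+\langle F,\nabla u\rangle+\mathcal H(t,v,u,G^*\nabla u)=0&\text{in }[0,T)\times\mathcal D,\\ \partial u/\partial\vec n=0&\text{on }[0,T)\times\partial\mathcal D,\\ u(T,\cdot)=g.\end{cases} \tag{2.3}$$
For bounded smooth domains and the Riccati generators below, $u$ is the unique bounded continuous viscosity solution [11, Section 3.3].

The market has $m\le n$ risky assets, short rate $r(t,V_t)$, excess returns $\widetilde\mu(t,V_t)\in\mathbb R^m$, and volatility $\sigma(t,V_t)\in\mathbb R^{m\times n}$. Portfolios take values in $\Gamma\subset\mathbb R^m$.

**Assumption 3 (Market).** The set $\Gamma$ is a nonempty closed convex cone. The functions $r,\widetilde\mu,\sigma$ are bounded by $L$ and $L$-Lipschitz in $(t,v)$, and $\sigma\sigma^*\ge L^{-1}I_m$.

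The ESREs are
$$dP_\pm=-\Big[2rP_\pm+\min_{\pi\in\Gamma}\big(P_\pm|\sigma^*\pi|^2\pm2\langle P_\pm\widetilde\mu+\sigma\Lambda_\pm,\pi\rangle\big)\Big]dt+\langle\Lambda_\pm,dW\rangle,\qquad P_\pm(T)=1, \tag{2.4}$$
with $P_\pm$ bounded above and away from zero. As in [11], Itô's formula shows that (2.4) is equivalent to (2.2) for $(Y,Z)=(\log P_\pm,\Lambda_\pm/P_\pm)$, with $g=0$ and
$$\mathcal H_\pm(t,v,z)=2r+\tfrac12|z|^2+\min_{\pi\in\Gamma}\big(|\sigma^*\pi|^2\pm2\langle\widetilde\mu+\sigma z,\pi\rangle\big). \tag{2.5}$$
Denote the minimizer by $\pi_\pm(t,v,z)$. In general $\mathcal H_\pm$ is neither convex nor concave in $z$.

**Cost model.** Let $\Pi$ be the Euclidean projection onto $\overline{\mathcal D}$. One *evaluation* returns the values and first derivatives in $(x,y,z)$ of
$$\Pi x,\qquad F(\Pi x),\qquad g(\Pi x),\qquad \mathcal H(t,\Pi x,y,z).$$
An evaluation, an arithmetic operation, a comparison, and a scalar Gaussian or discrete uniform draw each have unit cost.

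These derivatives exist without further assumptions. For fixed $t$, Rademacher's theorem gives differentiability in $x$ outside one null set, for all rational $(y,z)$. By Assumption 2, mixed differences of $\mathcal H$ in $v$ and $(y,z)$ are locally bounded by a multiple of the product of the increments. Hence, outside that null set, $\mathcal H(t,\Pi x,y,z)$ is jointly differentiable for every $(y,z)$, and its $x$-gradient is locally Lipschitz in $(y,z)$. We set the $x$-derivatives to zero on the exceptional set.

## 3. Reflected Factors, Quadratic BSDEs, and a Discrete Adjoint Equation

Assumptions 1 and 2 are in force in Sections 3 and 4.

### 3.1 A Dimension-Free Bound on the Martingale Component

**Proposition 1.** *Equation (2.2) has a unique solution with $Y$ bounded, and $|Y|+|Z|\le C$. This solution is unchanged when $\mathcal H$ is replaced by a cutoff $\chi(|z|^2/R^2)\,\mathcal H(t,v,\vartheta(y),z)$, where $\chi,\vartheta,R$ depend only on $L$ and $T$. The new generator is bounded by $C$, is $C$-Lipschitz in all variables, and vanishes for $|z|\ge C$. Its gradient in $(y,z)$ is $C$-Lipschitz in $(v,y,z)$.*

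The proof is in Appendix A. From now on, $\mathcal H$ denotes the cutoff generator.

### 3.2 The Projected Euler Scheme and Its Adjoint

Let $h=T/N\le S^{-2}$, $t_k=kh$, and $\Delta W_k=W_{t_{k+1}}-W_{t_k}$. Let $\zeta_k$ be independent standard Gaussian vectors in $\mathbb R^n$, independent of $W$. Define
$$X_{k+1}=\Psi(X_k)+G\Delta W_k+h^2\zeta_k,\qquad \Psi(x)=\Pi x+hF(\Pi x). \tag{3.1}$$
The term $h^2\zeta_k$ serves only to give $X_{k+1}$ a density. Since $\Pi$ is nonexpansive, the Lipschitz constant of $\Psi$ is at most $(1+2Lh+S^2h^2)^{1/2}\le1+Ch$.

**Proposition 2.** *If $X_0=v_0$, then $\mathbb E|V_t-\Pi X_k|^2\le CS^5\sqrt h$ for $0\le k\le N$ and $t_k\le t\le t_{k+1}\wedge T$.*

This is the usual order $1/4$ for convex domains; compare Słomiński [22]. Appendix B proves it with the stated dependence on $S$.

We use an explicit backward scheme of the type studied in [3, 24]. Set $U_N=g\circ\Pi$ and
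$$\bar U_k(x)=\mathbb E\,U_{k+1}(x+G\Delta W_k+h^2\zeta_k),$$
$$U_k(x)=\bar U_k(\Psi x)+h\,\mathcal H\big(t_k,\Pi x,\bar U_k(\Psi x),G^*\nabla\bar U_k(\Psi x)\big). \tag{3.2}$$
By backward induction, $U_k$ is bounded and Lipschitz, and $\bar U_k$ is smooth with bounded derivatives. Put
$$p_k=(U_k,\nabla U_k),\qquad q_k(x)=\mathbb E[p_{k+1}(X_{k+1})\mid X_k=x],\qquad A(x)=\operatorname{diag}(1,D\Psi(x)).$$
Then $q_k=(\bar U_k,\nabla\bar U_k)\circ\Psi$ and $|A|\le1+Ch$. We write vectors of $\mathbb R^{1+n}$ as $a=(a^\circ,a')$, with $a^\circ\in\mathbb R$.

**Proposition 3 (Adjoint equation).** *There are functions $b_k(x,a)\in\mathbb R^n$ and $f_k(x,a)\in\mathbb R^{1+n}$, bounded by $C$, $C$-Lipschitz in $a$, and computable from one evaluation, with the following property. For suitable versions of the gradients, $|p_k|\le C$ and, for every $x$,*
$$p_k(x)=A(x)^*\,\mathbb E\Big[\big(1+\langle b_k(x,q_k(x)),\Delta W_k\rangle\big)\,p_{k+1}(X_{k+1})\,\Big|\,X_k=x\Big]+hf_k(x,q_k(x)). \tag{3.3}$$

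*Proof.* Evaluate $\mathcal H$ and its derivatives at $(t_k,\Pi x,a^\circ,G^*a')$, and let $\nabla_x\mathcal H$ be the gradient of $x\mapsto\mathcal H(t_k,\Pi x,y,z)$. Define
$$b_k=\nabla_z\mathcal H,\qquad f_k=\big(\mathcal H-\langle b_k,G^*a'\rangle,\ \nabla_x\mathcal H+\partial_y\mathcal H\;D\Psi(x)^*a'\big).$$
Given $X_k=x$, Gaussian integration by parts yields, for every $b\in\mathbb R^n$,
$$\mathbb E[\langle b,\Delta W_k\rangle\,p_{k+1}(X_{k+1})]=h\big(\langle b,G^*\nabla\bar U_k\rangle,\ D^2\bar U_k\,Gb\big)(\Psi x).$$
Thus the first coordinate of (3.3) is (3.2). The other coordinates follow for almost every $x$ by differentiating (3.2). On the remaining null set we define $\nabla U_k$ by (3.3), which changes no $q_j$.

Clearly $|U_k|\le C$. The gradient coordinates can be written as
$$\nabla U_k=D\Psi^*\,\mathbb E\big[(1+h\partial_y\mathcal H+\langle b_k,\Delta W_k\rangle)\nabla U_{k+1}(X_{k+1})\big]+h\nabla_x\mathcal H .$$
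The scalar factor has conditional second moment at most $1+Ch$, so iteration gives $|\nabla U_k|\le C$.

Finally, in the term $\partial_y\mathcal H\,D\Psi^*a'$, replace the last factor $a'$ by its projection onto the ball with this radius. This preserves (3.3), and the bounds on $b_k$ and $f_k$ now follow from Proposition 1. ∎

### 3.3 Energy and Transport Estimates

Let $J_{k,l}=A(X_{l-1})\cdots A(X_k)$ be the derivative flow, with $J_{k,k}$ the identity. Then $|J_{k,l}|\le e^{C(t_l-t_k)}$.

Fix a partition $0\le k_0<\dots<k_I=N$. *Block $i$* consists of the steps $k_i\le k<k_{i+1}$. Write
$$\tau_i=h(k_{i+1}-k_i),\qquad\tau=\max_i\tau_i,\qquad J_i=J_{k_i,k_{i+1}},$$
and let $\mathbb E_i$ denote expectation for the chain started from $X_{k_i}=x$. Inside expectations, a function is evaluated at the state of the chain at its own time. For sequences of bounded functions $s=(s_i)_{i<I}$ and $\varphi=(\varphi_i)_{i\le I}$, define
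$$\|s\|_*=\max_i\sup_x\mathbb E_i\sum_{j\ge i}|s_j(X_{k_j})|,\qquad \mathcal V_i[\varphi](x)=\operatorname{Var}\big(J_i^*\varphi_{i+1}(X_{k_{i+1}})\mid X_{k_i}=x\big).$$

A *weight* on block $i$ is a real random variable $w_i$ such that
$$\mathbb E_iw_i=1,\qquad \mathbb E_i|w_i-1|^2\le C\tau_i .$$
It may depend on $X_{k_i}$, on the noise of the block, and on fresh independent randomness. Weights may be negative, and they never change the law of the chain.

For an adapted sequence $\beta$ with $|\beta_k|\le C$, let
$$\mathcal E_l(\beta)=\prod_{k_i\le k<l}(1+\langle\beta_k,\Delta W_k\rangle).$$
For two such sequences, the difference $D_k=\mathcal E_k(\beta)-\mathcal E_k(\tilde\beta)$ satisfies
$$\mathbb E_iD_{k+1}^2=\mathbb E_iD_k^2+h\,\mathbb E_i|D_k\beta_k+\mathcal E_k(\tilde\beta)(\beta_k-\tilde\beta_k)|^2 .$$
Gronwall's inequality gives
$$\mathbb E_i|\mathcal E_l(\beta)-\mathcal E_l(\tilde\beta)|^2\le Ch\sum_{k_i\le k<l}\mathbb E_i\big[\mathcal E_k(\tilde\beta)^2|\beta_k-\tilde\beta_k|^2\big]. \tag{3.4}$$
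Taking $\tilde\beta=0$ shows that $\mathcal E_l(\beta)$ is a weight for $l\le k_{i+1}$.

**Lemma 1 (Energy estimate).** *Let $w_i$ be weights, and put $w_{<i}=w_0\cdots w_{i-1}$.*

*(a) We have $\mathbb E_0\sum_i(1+w_{<i}^2)|s_i|\le C\|s\|_*$.*

*(b) If $\varphi_i=\mathbb E_i[w_iJ_i^*\varphi_{i+1}]+s_i$ for all $i<I$, then*
$$\max_i\|\varphi_i\|_\infty+\|\mathcal V[\varphi]\|_*^{1/2}\le C\big(\|\varphi_I\|_\infty+\|s\|_*\big).$$

*Proof.* (a) The martingale $w_{<i}$ has second moment at most $C$. Put $\mathsf M_i=\max_{j\le i}(1+w_{<j}^2)$ and $\mathsf M_{-1}=0$. Summation by parts, the Markov property, and Doob's inequality give
$$\mathbb E_0\sum_i\mathsf M_i|s_i|=\sum_j\mathbb E_0\Big[(\mathsf M_j-\mathsf M_{j-1})\sum_{i\ge j}|s_i|\Big]\le\|s\|_*\,\mathbb E_0\mathsf M_I\le C\|s\|_* .$$

(b) Iterating the equation from any index and using (a) bounds $B_\varphi:=\max_i\|\varphi_i\|_\infty$. Since $w_i-1$ is centered,
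$$|\varphi_i-\mathbb E_iJ_i^*\varphi_{i+1}|\le C(\tau_i\mathcal V_i)^{1/2}+|s_i| .$$
Therefore
$$\mathcal V_i=\mathbb E_i|J_i^*\varphi_{i+1}|^2-|\mathbb E_iJ_i^*\varphi_{i+1}|^2\le\mathbb E_i|\varphi_{i+1}|^2-|\varphi_i|^2+C\tau_iB_\varphi^2+\tfrac12\mathcal V_i+2B_\varphi|s_i| .$$
Absorb $\frac12\mathcal V_i$ and sum along the chain. The first two terms telescope. ∎

The next lemma takes the place of the $L^2$-regularity estimate of Zhang [24]. The adjoint equation carries the gradient backward by $J^*$, which may be singular. However, $J^*$ is almost a contraction and can dissipate only a bounded total amount of squared length. It is therefore nearly isometric on the gradient, and there $J$ acts as its inverse.

**Lemma 2 (Forward transport).** *There are functions $\delta_i\ge0$ with $\|\delta\|_*\le C$ such that*
$$\mathbb E_i\big|p_l(X_l)-J_{k_i,l}\,p_{k_i}(x)\big|^2\le\delta_i(x),\qquad k_i\le l\le k_{i+1}.$$

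*Proof.* Put $d_k=p_k-A^*q_k$. For the partition into single steps, (3.3) gives $|d_k|\le C(h+\mathcal V_k[p])$, and Lemma 1(b) gives $\|\mathcal V[p]\|_*\le C$. Hence, on the given partition, the functions
$$\bar d_i=\tau_i+\mathbb E_i\sum_{k_i\le k<k_{i+1}}|d_k|$$
satisfy $\|\bar d\|_*\le C$.

Iterating $p_k=A^*q_k+d_k$ from $k_i$ to $l$ gives
$$|p_{k_i}-\mathbb E_iJ_{k_i,l}^*p_l|\le C\bar d_i .$$
The same identity and Jensen's inequality give $|p_k|^2\le\mathbb E[|p_{k+1}|^2\mid X_k]+C(h+|d_k|)$. Iterating this from $l$ to $k_{i+1}$ yields
$$\mathbb E_i|p_l|^2\le\mathbb E_i|p_{k_{i+1}}|^2+C\bar d_i .$$
Consequently,
$$\begin{aligned}\mathbb E_i|p_l-J_{k_i,l}p_{k_i}|^2&=\mathbb E_i|p_l|^2-2\langle\mathbb E_iJ_{k_i,l}^*p_l,\,p_{k_i}\rangle+\mathbb E_i|J_{k_i,l}p_{k_i}|^2\\&\le\mathbb E_i|p_{k_{i+1}}|^2-|p_{k_i}|^2+C\bar d_i=:\delta_i .\end{aligned}$$
In particular $\delta_i\ge0$, and telescoping gives $\|\delta\|_*\le C$. ∎

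### 3.4 The Discretization Error

**Proposition 4.** *Let $X_0=v_0$. Then*
$$|U_0(v_0)-u(0,v_0)|^2+\sum_{k<N}\mathbb E\int_{t_k}^{t_{k+1}}\big|Z_t-G^*D\Psi(X_k)\nabla U_k(X_k)\big|^2dt\le CS^5\sqrt h .$$

*Proof.* Lemma 2 for single steps, together with orthogonality, gives
$$\sum_{k<N}\big(\mathbb E|p_{k+1}-q_k|^2+\mathbb E|q_k-Ap_k|^2\big)\le C. \tag{3.5}$$
Put $y_k=q_k^\circ(X_k)$, $z_k=G^*q_k'(X_k)$, $H_k=\mathcal H(t_k,\Pi X_k,y_k,z_k)$, and
$$\eta_k=U_{k+1}(X_{k+1})-y_k-\langle z_k,\Delta W_k\rangle .$$
The $\eta_k$ are martingale differences. The Gaussian Poincaré inequality in $(\Delta W_k,\zeta_k)$ gives
$$\mathbb E\eta_k^2\le Ch\,\mathbb E|p_{k+1}-q_k|^2+Ch^4 .$$
Thus $\sum_k\mathbb E\eta_k^2\le Ch$ by (3.5).

Define $\widehat Y_0=U_0(v_0)$ and $d\widehat Y_t=-H_k\,dt+\langle z_k,dW_t\rangle$ on $[t_k,t_{k+1}]$. By (3.2),
$$\widehat Y_{t_k}=U_k(X_k)-\sum_{j<k}\eta_j .$$
Hence $\mathbb E|\widehat Y_t-y_k|^2\le Ch$ on $[t_k,t_{k+1}]$, and Proposition 2 gives
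$$\mathbb E|\widehat Y_T-g(V_T)|^2+\sum_k\mathbb E\int_{t_k}^{t_{k+1}}|H_k-\mathcal H(t,V_t,\widehat Y_t,z_k)|^2dt\le CS^5\sqrt h .$$
Include all $\zeta_k$ in the initial $\sigma$-field. The generator is $C$-Lipschitz, so Itô's formula for $|\widehat Y-Y|^2$ and Gronwall's inequality, as in [7], yield
$$|\widehat Y_0-Y_0|^2+\sum_k\mathbb E\int_{t_k}^{t_{k+1}}|z_k-Z_t|^2dt\le CS^5\sqrt h .$$
By (3.5), replacing $q_k$ by $Ap_k$ in $z_k$ adds at most $Ch$, up to a constant factor. ∎

## 4. A Multilevel Newton Framework for BSDEs with Reflected Factors

### 4.1 Transporting the Gradient over a Block

Let $a\in\mathbb R^{1+n}$ be a guess for $p_{k_i}(X_{k_i})$. For $k$ in block $i$, use $a_k=J_{k_i,k+1}a$ as a guess for $q_k(X_k)$. This vector is known at time $t_k$. Define
$$w_i(a)=\prod_{k_i\le k<k_{i+1}}\big(1+\langle b_k(X_k,a_k),\Delta W_k\rangle\big),\qquad\rho_i(a)=h\sum_{k_i\le k<k_{i+1}}J_{k_i,k}^*f_k(X_k,a_k),$$
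$$\mathcal B_i(a,\varphi)(x)=\mathbb E_i\big[w_i(a)J_i^*\varphi_{i+1}+\rho_i(a)\big].$$
Each $w_i(a)$ is a weight, and $|\rho_i(a)|\le C\tau_i$. By (3.4) and Proposition 3,
$$\mathbb E_i|w_i(a)-w_i(\tilde a)|^2\le C\tau_i|a-\tilde a|^2,\qquad|\rho_i(a)-\rho_i(\tilde a)|\le C\tau_i|a-\tilde a| . \tag{4.1}$$
A difference of weights is centered, so the Cauchy–Schwarz inequality gives
$$|\mathcal B_i(a,\varphi)-\mathcal B_i(\tilde a,\varphi)|\le C\big(\tau_i(\mathcal V_i[\varphi]+\tau_i)\big)^{1/2}|a-\tilde a| . \tag{4.2}$$

**Lemma 3.** *Let $\bar p_i=p_{k_i}$ and $s_i(x)=\bar p_i(x)-\mathcal B_i(\bar p_i(x),\bar p)(x)$. Then*
$$\|\mathcal V[\bar p]\|_*\le C,\qquad \|s\|_*\le C\sqrt\tau .$$

*Proof.* Let $\beta_k=b_k(X_k,q_k)$. Iterating (3.3) over the block gives
$$\bar p_i=\mathbb E_i\Big[\mathcal E_{k_{i+1}}(\beta)J_i^*\bar p_{i+1}+h\sum_k\mathcal E_k(\beta)J_{k_i,k}^*f_k(X_k,q_k)\Big]. \tag{4.3}$$
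The second term has expectation $O(\tau_i)$, so Lemma 1(b) proves the first claim.

Take $a=\bar p_i(x)$ and $\tilde\beta_k=b_k(X_k,a_k)$. Lemma 2 and conditional Jensen give $\mathbb E_i|q_k-a_k|^2\le\delta_i$. In (3.4), use $\mathcal E_k^2\le2+2(\mathcal E_k-1)^2$. Apply the Lipschitz bound on $b_k$ to the first part and its boundedness to the second. This yields
$$\mathbb E_i|\mathcal E_{k_{i+1}}(\beta)-w_i(a)|^2\le C\tau_i(\delta_i+\tau_i).$$
Likewise, the second term in (4.3) differs from $\rho_i(a)$ by at most $C\tau_i(\delta_i+\tau_i)^{1/2}$ in $L^1$. Therefore
$$|s_i|\le C\tau_i^{1/2}(\delta_i+\tau_i)^{1/2}(\mathcal V_i[\bar p]+\tau_i)^{1/2}\le C\sqrt\tau\,(\delta_i+\mathcal V_i[\bar p]+\tau_i),$$
which proves the second claim. ∎

### 4.2 The Estimator

Let $M\ge2$ and $\nu\ge1$ be integers, to be chosen in terms of $L$ and $T$. For $\ell\ge1$, set
$$K_\ell=M^{2\ell+2\nu},\qquad\ell^\circ=\min\{\ell-1,\ \lceil\ell/2\rceil+\nu\},\qquad M_{\ell,j}=M^{3(\ell-j)+2}.$$
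We use only levels with $K_\ell\le N$. We define estimators $\mathcal P_\ell(k,x)$ of $p_k(x)$, for $k<N$, recursively from $\mathcal P_0=0$. Every recursive call and every simulated block uses fresh randomness.

To compute $\mathcal P_\ell(k,x)$, choose a partition with $k_0=k$ and $I\le K_\ell$ blocks, each of at most $\lceil N/K_\ell\rceil$ steps. Then $\tau\le2T/K_\ell$.

**Reference paths.** A reference path from $(k_i,x)$ is generated as follows. For $j=i,\dots,I-1$, compute $\alpha_j=\mathcal P_{\ell^\circ}(k_j,X_{k_j})$ and then simulate block $j$ of (3.1). Its payoff is
$$\Xi_i(x)=R_{i,I}\,p_N(X_N)+\sum_{i\le j<I}R_{i,j}\,\rho_j(\alpha_j),\qquad R_{i,j}=\Big(\prod_{i\le l<j}w_l(\alpha_l)\Big)J_{k_i,k_j}^* .$$
In particular, $\Xi_I=p_N$.

**Corrections.** For $\ell^\circ<j<\ell$, a correction $\Delta_j$ is generated in four steps.

1. Draw $i$ uniformly from $\{0,\dots,I-1\}$. Run a reference path from $(k,x)$ up to time $k_i$, and let $\tilde x$ be its endpoint.
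2. Compute $a=\mathcal P_j(k_i,\tilde x)$ and $\tilde a=\mathcal P_{j-1}(k_i,\tilde x)$, once each.
3. With $a$ and $\tilde a$ fixed, average $K_\ell$ independent copies, started from $(k_i,\tilde x)$, of
$$\big(w_i(a)-w_i(\tilde a)\big)J_i^*\,\Xi_{i+1}(X_{k_{i+1}})+\rho_i(a)-\rho_i(\tilde a). \tag{4.4}$$
Within one copy, $a$ and $\tilde a$ use the same simulated block.
4. Multiply the average by $I\,R_{0,i}$, taken from step 1.

**Output.** The estimator is
$$\mathcal P_\ell(k,x)=\big(\text{average of }K_\ell\text{ copies of }\Xi_0(x)\big)+\sum_{\ell^\circ<j<\ell}\big(\text{average of }M_{\ell,j}\text{ copies of }\Delta_j\big),$$
where all copies are independent.

Thus the calls made all along a path have level about $\ell/2$. Calls of higher level occur at a single random time in each correction.

### 4.3 Error and Cost Estimates

Put $e_j(k)=\sup_{k\le k'<N}\sup_x\|\mathcal P_j(k',x)-p_{k'}(x)\|_2$. For the partition used by $\mathcal P_\ell(k,x)$, put
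$$\bar e_j=\Big(\sum_{i<I}\tau_i\,e_j(k_i)^2\Big)^{1/2}.$$

**Proposition 5.** *There is $C_1\ge1$, depending only on $L$ and $T$ and not on $M$ or $\nu$, such that*
$$\begin{aligned}\|\mathcal P_\ell(k,x)-p_k(x)\|_2\le C_1\Big[&K_\ell^{-1/2}+\bar e_{\ell-1}+\bar e_{\ell^\circ}\min\{1,K_\ell^{-1/2}+\bar e_{\ell^\circ}\}\\&+\sum_{\ell^\circ<j<\ell}M_{\ell,j}^{-1/2}\big(e_j(k)+e_{j-1}(k)\big)\Big].\end{aligned} \tag{4.5}$$

*Proof.* Write $\mathcal B_i^j(\varphi)(x)=\mathbb E\,\mathcal B_i(\mathcal P_j(k_i,x),\varphi)(x)$, where the expectation is over the estimator.

**Step 1. The reference mean.** Let $\hat p_i(x)=\mathbb E\,\Xi_i(x)$. The variables $w_i(\alpha_i)$ are weights, so $\|\Xi_i(x)\|_2\le C$. Moreover, $\hat p_i=\mathcal B_i^{\ell^\circ}(\hat p)$, and Lemma 1(b) gives $\|\mathcal V[\hat p]\|_*\le C$.

The difference $\varphi=\bar p-\hat p$ satisfies $\varphi_I=0$ and
$$\varphi_i=\mathbb E_i[w_i(\alpha_i)J_i^*\varphi_{i+1}]+s_i+c_i,\qquad c_i:=\mathcal B_i(\bar p_i,\bar p)-\mathcal B_i^{\ell^\circ}(\bar p), \tag{4.6}$$
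with $s_i$ as in Lemma 3. By (4.2), Cauchy–Schwarz, and Lemma 3, we have $\|c\|_*\le C\bar e_{\ell^\circ}$. We also have $\mathcal V[\varphi]\le2\mathcal V[\bar p]+2\mathcal V[\hat p]$. Combining this with Lemma 1(b) for (4.6) gives
$$\|\mathcal V[\varphi]\|_*^{1/2}\le C\min\{1,\sqrt\tau+\bar e_{\ell^\circ}\}. \tag{4.7}$$

**Step 2. The bias.** The conditional mean of (4.4) is $\mathcal B_i(a,\hat p)-\mathcal B_i(\tilde a,\hat p)$. Hence the means of the corrections telescope in $j$:
$$\mathbb E\,\mathcal P_\ell(k,x)=\hat p_0(x)+\sum_i\mathbb E_0[R_{0,i}\hat c_i],\qquad\hat c_i:=\mathcal B_i^{\ell-1}(\hat p)-\mathcal B_i^{\ell^\circ}(\hat p).$$
Iterating (4.6) and subtracting, we obtain
$$p_k(x)-\mathbb E\,\mathcal P_\ell(k,x)=\sum_i\mathbb E_0\big[R_{0,i}(s_i+c_i-\hat c_i)\big].$$
By Lemma 1(a), the norm of this vector is at most $C(\|s\|_*+\|c-\hat c\|_*)$. Since $\mathcal B_i$ is affine in its second argument,
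$$c_i-\hat c_i=\big[\mathcal B_i(\bar p_i,\hat p)-\mathcal B_i^{\ell-1}(\hat p)\big]+\mathbb E_i\big[(w_i(\bar p_i)-w_i(\alpha_i))J_i^*\varphi_{i+1}\big].$$
By (4.2), the first term has $\|\cdot\|_*$-norm at most $C\bar e_{\ell-1}$. By (4.1), the second is bounded pointwise by $C(\tau_i\mathcal V_i[\varphi])^{1/2}e_{\ell^\circ}(k_i)$. Its $\|\cdot\|_*$-norm is therefore at most $C\bar e_{\ell^\circ}\|\mathcal V[\varphi]\|_*^{1/2}$. With (4.7) and Lemma 3, this bounds the bias by the first three terms of (4.5).

**Step 3. The variance.** The average of the payoffs has variance at most $C/K_\ell$.

Given $i,\tilde x,a,\tilde a$, one copy of (4.4) has second moment at most $C\tau_i|a-\tilde a|^2$ by (4.1). Its mean is bounded by (4.2). The average of $K_\ell$ copies thus has second moment at most
$$C\tau\big(\mathcal V_i[\hat p](\tilde x)+\tau_i+K_\ell^{-1}\big)|a-\tilde a|^2 .$$
Using $I\tau\le2T$, $I\le K_\ell$, and Lemma 1(a), we find
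$$\mathbb E|\Delta_j|^2\le CI\tau\,(e_j(k)+e_{j-1}(k))^2\,\mathbb E_0\sum_i|R_{0,i}|^2\big(\mathcal V_i[\hat p]+\tau_i+K_\ell^{-1}\big)\le C(e_j(k)+e_{j-1}(k))^2 .$$
This gives the last term of (4.5). ∎

**Theorem 1 (Dimension-free sample complexity).** *There are $M$ and $\nu$, depending only on $L$ and $T$, with the following property. Whenever $K_\ell\le N$,*
$$\sup_{k<N}\sup_x\|\mathcal P_\ell(k,x)-p_k(x)\|_2\le CM^{-\ell},$$
*and one call of $\mathcal P_\ell$ simulates at most $CM^{12\ell}$ blocks, including those in all recursive calls.*

*Proof.* **Step 1. Error.** Let $B\ge1$ be the bound on $|p_k|$ from Proposition 3. Choose $M$ with $\sqrt M\ge8C_1+1$, and put $\gamma=(4C_1M)^2$. Then choose $\nu$ such that
$$M^\nu\ge4C_1,\qquad M^{2\nu}\ge4\gamma T,\qquad M^{2\nu}\ge8C_1B^2e^{2\gamma T}.$$
We prove by induction that
$$e_\ell(k)\le\theta_\ell(k):=BM^{-\ell}e^{\gamma(T-t_k)}.$$
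This holds for $\ell=0$. Since $\theta_\ell$ decreases in $k$, it suffices to bound each of the four terms of (4.5), including the factor $C_1$, by $\theta_\ell(k)/4$.

We have $\tau\le1/(2\gamma)$. Thus, for $j<\ell$,
$$\bar e_j^2\le\theta_j(k)^2\sum_i\tau_ie^{-2\gamma(t_{k_i}-t_k)}\le\theta_j(k)^2\Big(\tau+\frac1{2\gamma}\Big)\le\frac{\theta_j(k)^2}\gamma .$$

The first term is $C_1M^{-\ell-\nu}\le\theta_\ell/4$. The second is at most $C_1M\gamma^{-1/2}\theta_\ell=\theta_\ell/4$.

If $\ell^\circ=\ell-1$, the third term is no larger than the second. Otherwise $\ell+2\nu\le2\ell^\circ$. Both $\bar e_{\ell^\circ}$ and $K_\ell^{-1/2}$ are at most $Be^{\gamma T}M^{-\ell^\circ}$, so the third term is at most
$$2C_1B^2e^{2\gamma T}M^{-\ell-2\nu}\le\theta_\ell/4 .$$

The fourth term is at most $2C_1\theta_\ell\sum_{i\ge1}M^{-i/2}\le\theta_\ell/4$.

**Step 2. Cost.** Let $\mathfrak c_\ell$ be the largest possible number of blocks simulated in one call, so that $\mathfrak c_0=0$. A reference path uses at most $K_\ell(1+\mathfrak c_{\ell^\circ})$ blocks. A correction $\Delta_j$ uses at most
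$$(K_\ell+1)K_\ell(1+\mathfrak c_{\ell^\circ})+\mathfrak c_j+\mathfrak c_{j-1}.$$
Hence
$$\mathfrak c_\ell\le CM^{4\ell+3(\ell-\ell^\circ)}(1+\mathfrak c_{\ell^\circ})+\sum_{\ell^\circ<j<\ell}M^{3(\ell-j)+2}(\mathfrak c_j+\mathfrak c_{j-1}).$$
Suppose that $\mathfrak c_j\le\Theta M^{12j}$ for $j<\ell$, where $\Theta\ge1$. The sum is at most
$$2\Theta M^{12\ell}\sum_{i\ge1}M^{2-9i}\le\tfrac12\Theta M^{12\ell}.$$
The first term is at most $C\Theta M^{7\ell+9\ell^\circ}\le C\Theta M^{23\ell/2}$. This is at most $\frac12\Theta M^{12\ell}$ for $\ell\ge\ell_0$, where $\ell_0$ depends only on $L$ and $T$. The recursion bounds the costs of the levels below $\ell_0$ by a constant, and we take $\Theta$ to be that constant. ∎

### 4.4 Complexity of Neumann Problems and Riccati Equations

**Theorem 2 (Polynomial complexity on convex domains).** *Let Assumptions 1 and 2 hold, and let $\varepsilon\in(0,1]$. In the cost model of Section 2, there is a randomized algorithm whose output $\hat u$ satisfies*
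$$\mathbb E|\hat u-u(0,v_0)|^2\le\varepsilon^2 .$$
*It simulates at most $C\varepsilon^{-12}$ path segments on a grid of $N\le CS^{10}\varepsilon^{-4}$ time steps. In every realization, its cost is at most*
$$C\,n^3S^{10}\varepsilon^{-16}.$$
*Moreover, one call of the same cost at each grid time, along the observed Brownian path, produces a nonanticipative randomized process $\widehat Z$ with*
$$\mathbb E\int_0^T|\widehat Z_t-Z_t|^2dt\le\varepsilon^2 .$$

*Proof.* Take the least $\ell\ge1$ with $M^{-\ell}\le\varepsilon$. Take the least $N\ge K_\ell$ with $h\le S^{-10}\varepsilon^4$. Set
$$\hat u=\mathcal P_\ell(0,v_0)^\circ,\qquad\widehat Z_t=G^*D\Psi(X_k)\,\mathcal P_\ell(k,X_k)'\quad\text{for }t\in[t_k,t_{k+1}),$$
where $X$ starts at $v_0$ and is driven by $W$. By Proposition 4 and Theorem 1, both errors are at most $C\varepsilon$, and one call simulates at most $C\varepsilon^{-12}$ blocks. A block has at most $N$ steps. Each step needs $O(1)$ evaluations and $O(n^3)$ other operations. Replacing $\varepsilon$ by $\varepsilon/C$ finishes the proof. ∎

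For the ESREs, an evaluation of the generator consists of evaluating $(r,\widetilde\mu,\sigma)(t,\Pi x)$ with its $x$-derivative and solving the quadratic program in (2.5).

**Corollary 1 (Stochastic Riccati equations).** *Under Assumptions 1 and 3, the values $P_\pm(0)$ can be computed with root mean square error $\varepsilon$ at cost $Cn^3S^{10}\varepsilon^{-16}$. At the same cost per grid time, the optimal feedback vectors $\pi_\pm(t,V_t,\Lambda_\pm/P_\pm)$ can be computed with error $\varepsilon$ in $L^2(dt\otimes d\mathbb P)$. The constant is independent of $n$, $m$, $\mathcal D$, and $\Gamma$.*

*Proof.* Write $\Sigma=\sigma\sigma^*$ and $b=\widetilde\mu+\sigma z$. Comparison with $\pi=0$ gives $|\pi_\pm|\le C(1+|z|)$.

Since $\Gamma$ is convex, the minimizer satisfies $\langle\Sigma\pi_\pm\pm b,\pi-\pi_\pm\rangle\ge0$ for all $\pi\in\Gamma$. Adding these inequalities for two sets of data gives
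$$|\pi_\pm-\tilde\pi_\pm|\le L\big(|\Sigma-\tilde\Sigma||\tilde\pi_\pm|+|b-\tilde b|\big).$$
Thus $\pi_\pm$ is $C$-Lipschitz in $z$ and $C(1+|z|)$-Lipschitz in $(t,v)$.

By the envelope theorem, the derivatives of $\mathcal H_\pm$ are obtained by holding the minimizer fixed, at a cost of $O(n^3)$ operations. In particular, $\nabla_z\mathcal H_\pm=z\pm2\sigma^*\pi_\pm$. Testing each minimization with the minimizer of the other, as in [11, Proposition 1], shows that $\mathcal H_\pm$ is $C(1+|z|^2)$-Lipschitz in $(t,v)$.

Assumption 2 therefore holds with a constant depending only on $L$. Apply Theorem 2, clip $\hat u$ to the bound of Proposition 1, and return $e^{\hat u}$ and $\pi_\pm(t,V_t,\widehat Z_t)$. ∎

**Remark 1.** For deterministic $r$, the efficient frontier and the efficient portfolios are given explicitly in terms of these quantities by Hu and Zhou [9].

**Remark 2.** The quadratic programs need not be solved exactly. With a suitable fixed step size, the projected gradient iteration is a contraction whose ratio depends only on $L$. After $O(\log N)$ steps from zero, it yields versions of $b_k$ and $f_k$ that are bounded by $C$, $C$-Lipschitz in $a$, and within $\sqrt h$ of the exact ones. In Lemma 3 this adds $Ch\le C\tau_i$ to $\delta_i$, and the remaining estimates are unchanged. For the no-shorting cone, the minimization therefore needs only arithmetic operations and comparisons.

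## 5. The Curse of Dimensionality on Non-Convex Domains

In [11], the domain is any bounded domain $\{\phi>0\}$ with $\phi\in C_b^2$ and $|\nabla\phi|=1$ on the boundary. The normally reflected process then exists by Lions and Sznitman [17]. We show that this class is intractable, even with uniform bounds on $\phi$.

In high dimension the noise can generate boundary local time of order $n$. A slightly concave direction then amplifies small perturbations exponentially. We combine this effect with the hidden-bump argument of Bakhvalov [1]. In this section, $C$ denotes absolute constants.

**Theorem 3 (Exponential lower bound).** *There is an absolute constant $C_0$ such that the following holds whenever $0<\kappa\le1$ and $\kappa n\ge C_0$. There exist:*

- *a domain $\mathcal D=\{\phi>0\}\subset\mathbb R^n$ of diameter at most $C_0$, with $|\phi|+|\nabla\phi|+|D^2\phi|\le C_0$, $|\nabla\phi|=1$ on $\partial\mathcal D$, and all principal curvatures at least $-C_0\kappa$;*
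- *a constant degenerate matrix $G$, a one-asset market with $\Gamma=\mathbb R_+$, and a finite family of drifts $F$.*

*Apart from convexity of $\mathcal D$, these data satisfy Assumptions 1 and 3 with $T=L=1$ and $S=n$. Every randomized algorithm that computes $P_-(0)$ with root mean square error at most $1/100$ for each drift in the family needs, in the worst case, at least $\frac13e^{\kappa n/40}$ evaluations of $F$ and its derivative. This holds even if all the other data are known exactly.*

*Proof.* **Step 1. The domain.** Write $v=(v_1,v_2,\bar v)$ with $\bar v\in\mathbb R^{n-2}$. Let $\omega(s)=((s^2-1)^+)^4$, which is convex and $C^3$. Set
$$\psi(v)=2-|\bar v|^2-\kappa(v_1^2-1)^2-\omega(v_1/2)-\omega(v_2),\qquad\mathcal D=\{\psi>0\}.$$
This set is connected and uniformly bounded, and it contains the ball of radius $1/2$ about the origin.

For every $\kappa\in[0,1]$, we have $\psi\ge1$ at all critical points of $\psi$. Both $\psi$ and $|\nabla\psi|$ are continuous functions of $(\kappa,v_1,v_2,|\bar v|)$, and $\psi\to-\infty$ at infinity uniformly in $\kappa$. By compactness,
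$$\psi^2+|\nabla\psi|^2\ge(1+\psi^2)/C .$$
The derivatives of $\psi$ up to order three have operator norm at most $C(1+|\psi|)$. Hence $\phi=\psi/(\psi^2+|\nabla\psi|^2)^{1/2}$ has the required bounds. The curvature bound follows from $-D^2\psi\ge-4\kappa I_n$.

**Step 2. The market.** Take
$$G=\operatorname{diag}(0,0,1,\dots,1),\quad v_0=0,\quad r=0,\quad\sigma=(1,0,\dots,0),\quad\widetilde\mu(v)=\min(v_1^+,1).$$
Split $[0,1/4]$ into $Q=\lfloor e^{\kappa n/40}\rfloor$ equal intervals. The drifts are
$$F(v)=(f(v_2),1,0,\dots,0),$$
where $f$ is plus or minus the distance to the complement of one of these intervals. Thus $\int|f|=1/(64Q^2)$.

The factor process is independent of $W^1$. Substitution in (2.4) shows that the solution has $\Lambda_-^1=0$ and
$$P_-(t)=\mathbb E\Big[\exp\Big(-\int_t^1\widetilde\mu(V_s)^2ds\Big)\,\Big|\,\mathcal F_t\Big].$$

**Step 3. Amplification.** Write the reflection term as $\nabla\psi(V_t)\,d\lambda_t$, with $\lambda$ continuous and nondecreasing. The second coordinate of $V_t$ equals $t$ on $[0,1]$. The first coordinate $\xi_t$ solves
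$$d\xi_t=f(t)\,dt+\big[4\kappa\xi_t(1-\xi_t^2)-\tfrac12\omega'(\xi_t/2)\big]d\lambda_t,\qquad \xi_0=0 .$$
The bracket is a bounded multiple of $\xi_t$, so $\xi$ has the sign of $f$. For the minus sign, it follows that $P_-(0)=1$.

For the plus sign, the bracket is nonnegative while $0\le\xi\le1$. Hence $\min(\xi,1)$ is nondecreasing and $\xi_{1/4}\ge1/(64Q^2)$. While $\xi\le1/2$, we have $d\xi\ge3\kappa\xi\,d\lambda$. Therefore, for $t\ge1/2$,
$$\xi_t\ge\min\Big\{\frac12,\ \frac{\exp(3\kappa(\lambda_{1/2}-\lambda_{1/4}))}{64Q^2}\Big\}. \tag{5.1}$$
Itô's formula gives
$$d|\bar V|^2=(n-2)\,dt+2\langle\bar V,d\bar W\rangle-4|\bar V|^2d\lambda .$$
Since $|\bar V|^2\le2$, it follows that
$$8(\lambda_{1/2}-\lambda_{1/4})\ge\frac{n-2}4-2+\mathfrak m,\qquad\mathbb E\,\mathfrak m^2\le2,$$
where $\mathfrak m$ is the stochastic integral over $[1/4,1/2]$.

If $C_0$ is large, Chebyshev's inequality gives $\lambda_{1/2}-\lambda_{1/4}\ge n/40$ with probability at least $0.99$. On this event the right side of (5.1) equals $1/2$, because $e^{\kappa n/40}\ge32$. So, for the plus sign,
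$$P_-(0)\le e^{-1/8}+0.01<0.9 .$$

**Step 4. Counting evaluations.** Compare the output of the algorithm with $0.95$. By Chebyshev's inequality, this identifies the sign of $f$ with error probability at most $0.04$.

Suppose that the algorithm uses at most $q$ evaluations on the family. Choose the interval and the sign uniformly at random. Run the algorithm also on $f=0$, with the same random seed, for at most $q$ evaluations. With probability at least $1-2q/Q$, this run evaluates no point whose second coordinate lies in the chosen closed interval. In that case the output is the same for both signs.

The error probability is therefore at least $\frac12(1-2q/Q)$. Hence $q\ge0.46\,Q\ge\frac13e^{\kappa n/40}$. ∎

**Remark 3.** The choice $\kappa=1$ gives an exponential bound. The choice $\kappa=(\log n)^2/n$ shows that a negative curvature tending to zero can already rule out polynomial cost.

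## 6. Concluding Remarks

With additive factor noise and first-order access to the data, the quadratic Neumann problems of Assumption 2 can be solved at polynomial cost on every convex domain. This includes the ESREs of mean–variance selection under convex cone constraints. The dimension and the geometry affect the cost of a path segment but not the number of segments. With degenerate noise, the conclusion can fail exponentially on smooth non-convex domains.

These are complexity results. The constants may grow very quickly with $L$ and $T$, and the exponents have not been optimized. For the heat equation on the whole space, the bound of [2] is better than ours and needs only function values. We do not prove convergence of the training procedure of [11]. State-dependent factor volatility, oblique reflection, and non-convex cones are not covered. It also remains open whether uniformly elliptic noise restores polynomial complexity on non-convex domains.

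## Appendix A. Proof of the Bound on the Martingale Component

We follow the truncation and BMO method for quadratic BSDEs [16, 21] and check that its constants are dimension-free.

We use two facts from Kazamaki [15], the energy inequalities and the reverse Hölder inequality. Suppose that a continuous real martingale has BMO norm at most $B$. Then every moment of its quadratic variation is bounded in terms of $B$ and the order of the moment. Also, its stochastic exponential is a martingale bounded in $L^q$ for some $q>1$, where $q$ and the bound depend only on $B$.

*Proof of Proposition 1.*

**Step 1. Truncation.** Let $M_0=L(1+T)e^{LT}$. Choose piecewise polynomial $C^2$ functions $\vartheta$ and $\chi$ as follows. The function $\vartheta$ is bounded, $|\vartheta'|\le1$, and $\vartheta(y)=y$ for $|y|\le M_0$. The function $\chi$ takes values in $[0,1]$, equals $1$ on $[0,1]$, and vanishes on $[2,\infty)$. For $R\ge1$, let
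$$\mathcal H_R=\chi(|z|^2/R^2)\,\mathcal H(t,v,\vartheta(y),z).$$
Uniformly in $R$,
$$|\mathcal H_R(t,v,0,0)|\le L,\qquad|\partial_y\mathcal H_R|\le L,\qquad|\nabla_z\mathcal H_R|\le C(1+|z|),$$
and $\mathcal H_R$ is $C(1+|z|^2)$-Lipschitz in $v$.

For fixed $R$, the generator is bounded and Lipschitz. Its BSDE therefore has a unique solution $(Y,Z)$, of the Markovian form $Y_s=u_R(s,V_s)$ [7, 19]. Linearization at $(y,z)=(0,0)$ and Girsanov's theorem give $|Y|\le M_0$. Itô's formula for $e^{cY}$, with $c$ large in terms of $L$ and $T$, bounds the BMO norm of $\int\langle Z,dW\rangle$ by $C$, uniformly in $R$.

**Step 2. The Lipschitz bound.** Let $V$ and $\tilde V$ start from $v$ and $\tilde v$ at time $t$. By (2.1),
$$\langle V-\tilde V,d\mathcal K-d\tilde{\mathcal K}\rangle\le0,$$
so $|V_s-\tilde V_s|\le e^{LT}|v-\tilde v|$. Linearizing the difference of the two BSDEs gives
$$|u_R(t,v)-u_R(t,\tilde v)|\le C|v-\tilde v|\;\mathbb E\Big[\mathcal E\Big(\int_t^\cdot\langle\beta,dW\rangle\Big)_T\Big(1+\int_t^T|Z_s|^2ds\Big)\Big],$$
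where $\mathcal E$ is the stochastic exponential and $|\beta|\le C(1+|Z|+|\tilde Z|)$. By Hölder's inequality and the two facts above, the expectation is at most $C$. Thus $u_R(t,\cdot)$ is $C$-Lipschitz, uniformly in $R$.

**Step 3. The bound on $Z$.** For a unit vector $a$ and $t<t+\delta\le T$, the BSDE gives
$$\mathbb E\Big[\int_t^{t+\delta}\langle a,Z_s\rangle ds\,\Big|\,\mathcal F_t\Big]=\mathbb E\big[u_R(t+\delta,V_{t+\delta})\langle a,W_{t+\delta}-W_t\rangle\,\big|\,\mathcal F_t\big]+O_R(\delta^{3/2}).$$
By the Cameron–Martin formula, the expectation on the right is the derivative at $\lambda=0$ of
$$\mathbb E[u_R(t+\delta,V^\lambda_{t+\delta})\mid\mathcal F_t],$$
where $V^\lambda$ has the additional drift $\lambda Ga$ on $[t,t+\delta]$. As in Step 2, $|V^\lambda_{t+\delta}-V_{t+\delta}|\le C|\lambda|\delta$. Hence
$$\Big|\frac1\delta\,\mathbb E\Big[\int_t^{t+\delta}Z_s\,ds\,\Big|\,\mathcal F_t\Big]\Big|\le C+O_R(\sqrt\delta).$$
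Along partitions with mesh tending to zero, these conditional averages converge to $Z$ in $L^2(dt\otimes d\mathbb P)$. Thus $|Z|\le C$, with $C$ independent of $R$.

Fix $R$ above this bound. The cutoffs are then inactive, and $(Y,Z)$ solves (2.2). Any solution with bounded $Y$ has a BMO integrand, so the linearization in Step 2 also gives uniqueness. The stated properties of $\mathcal H_R$ follow from Assumption 2 and the product rule. ∎

## Appendix B. Proof of the Forward Error Estimate

*Proof of Proposition 2.*

**Step 1. Moments.** Let $\Phi(v)=S^2+|v-v_*|^2$. The interior ball and (2.1) imply
$$\langle V-v_*,d\mathcal K\rangle\le-S^{-1}d|\mathcal K|,$$
where $|\mathcal K|$ is the total variation process. Itô's formula therefore gives
$$d\Phi(V)^2\le C\Phi(V)^2dt-4S^{-1}\Phi(V)\,d|\mathcal K|+d(\text{local martingale}).$$
Since $\Phi(v_0)\le2S^2$ and $\Phi^{1/2}\le\Phi/S$, we obtain
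$$\sup_t\mathbb E\,\Phi(V_t)^2+\mathbb E\int_0^T\Phi(V_s)^{1/2}d|\mathcal K|_s\le CS^4. \tag{B.1}$$
Next apply Itô's formula to $|V_t-V_s|^2$ for $t\ge s$. The reflection term is nonpositive, so
$$\mathbb E[|V_t-V_s|^2\mid\mathcal F_s]\le C(t-s)(|F(V_s)|^2+n)\le C(t-s)S^2\Phi(V_s). \tag{B.2}$$
This also holds when $s$ is a stopping time.

**Step 2. One time step.** Put $\epsilon_k=V_{t_k}-\Pi X_k$, and define
$$\tilde\epsilon_k=\epsilon_k+h\big(F(V_{t_k})-F(\Pi X_k)\big),\qquad\eta_k=\int_{t_k}^{t_{k+1}}\big(F(V_s)-F(V_{t_k})\big)ds-h^2\zeta_k .$$
Then $|\tilde\epsilon_k|^2\le(1+Ch)|\epsilon_k|^2$, and (B.1)–(B.2) give $\mathbb E|\eta_k|^2\le CS^6h^3$. Moreover,
$$\epsilon_{k+1}=\tilde\epsilon_k+\eta_k+(\mathcal K_{t_{k+1}}-\mathcal K_{t_k})-(\Pi X_{k+1}-X_{k+1}).$$
The characterization of the projection and (2.1) give
$$\langle\epsilon_{k+1},\Pi X_{k+1}-X_{k+1}\rangle\ge0,\qquad\langle V_s-\Pi X_{k+1},d\mathcal K_s\rangle\le0 .$$
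Using $|a|^2\le|a-b|^2+2\langle a,b\rangle$, we find
$$|\epsilon_{k+1}|^2\le|\tilde\epsilon_k+\eta_k|^2+2\int_{t_k}^{t_{k+1}}|V_{t_{k+1}}-V_s|\,d|\mathcal K|_s .$$
Take expectations and replace the last integrand by its optional projection. By (B.2),
$$\mathbb E|\epsilon_{k+1}|^2\le(1+Ch)\,\mathbb E|\epsilon_k|^2+CS^6h^2+CS\sqrt h\;\mathbb E\int_{t_k}^{t_{k+1}}\Phi(V_s)^{1/2}d|\mathcal K|_s .$$
Gronwall's inequality, (B.1), and $h\le S^{-2}$ give $\max_k\mathbb E|\epsilon_k|^2\le CS^5\sqrt h$. Estimate (B.2) covers the times between grid points. ∎
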